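# Round Lower Bounds for Uniform Graph Cut Schemes in Exact Pixel Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Felzenszwalb, Pap, Tardos and Zabih solve pixel labeling with a tree metric on a label set $\mathcal L$ using the equivalent of $O(\log|\mathcal L|)$ min cuts. We determine how far this can be improved by *uniform graph cut schemes*. These deterministic, adaptive algorithms build each graph term by term, use the weights only as multipliers, and treat pixels with equal histories alike. They include the tree algorithms as well as swap and expansion moves.

For every tree and every budget of $b$ graph nodes per pixel, we find the optimal number of rounds within a factor of 4. For a path it is exactly $\lceil\log_{b+1}|\mathcal L|\rceil$. For general finite metrics we prove a gap. Median metrics can be solved in one round, as follows from work of Chepoi. Every other metric requires $\Omega(n/b)$ rounds on $n$ pixels, even for neighborhood systems of bounded degree. This includes a five-label metric that is solvable in polynomial time. The lower bounds need no complexity assumption.

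## 1. Graph Cut Schemes for Pixel Labeling

Let $d$ be a metric on a finite set $\mathcal L$ of at least two labels. An instance consists of $n$ pixels, a neighborhood system $\mathcal N$, observations $o_i\in\mathcal L$, and non-negative weights. The goal is to minimize

$$E(x)=\sum_{i=1}^n\lambda_i\,d(x_i,o_i)+\sum_{(i,j)\in\mathcal N}\lambda_{ij}\,d(x_i,x_j).\tag{1}$$

When $d$ is a tree metric, Felzenszwalb et al. [6] minimize $E$ by a recursion of logarithmic depth. Each level amounts to one min cut with one node per pixel. Their result raises two questions. Can larger graphs make the recursion shallower? Can a similar sequence of cuts solve the other tractable metrics? We answer both in a model that allows arbitrary submodular gadgets and arbitrary encodings of the labels.

### 1.1. The model

A *uniform graph cut scheme of width $b$*, or simply a *scheme*, is a deterministic procedure that works in rounds. In each round every pixel receives a *state* in $\{0,1\}^b$. The *history* $h_i$ of pixel $i$ consists of its observation and its states so far.

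At the start of a round the scheme sees $\mathcal N$ and all histories, but not the weights. It chooses:

- for each history $h$, a nonempty sublattice $Z_h\subseteq\{0,1\}^b$ and a submodular function $u_h:Z_h\to\mathbb R$;
- for each ordered pair of histories, a submodular function $g_{h,h'}:Z_h\times Z_{h'}\to\mathbb R$.

The new states are the least minimizer of

$$F(z)=\sum_i\lambda_i\,u_{h_i}(z_i)+\sum_{(i,j)\in\mathcal N}\lambda_{ij}\,g_{h_i,h_j}(z_i,z_j),\qquad z_i\in Z_{h_i}.\tag{2}$$

A least minimizer exists because $F$ is submodular. When the scheme stops, it chooses a map from histories to labels and applies it to every pixel. The scheme is *exact* if the result always minimizes $E$. Its choices may depend on the metric and may take unlimited computation.

The sublattices model infinite-capacity arcs among the nodes of one pixel. Auxiliary nodes belonging to a single term are free, since minimizing them out preserves submodularity. An algorithm that works with any min cut also works with the least one.

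Kolen's algorithm [15] and both algorithms of [6] are schemes of width 1. So are the swap and expansion algorithms [3], started from the observations or from a constant labeling. Ishikawa's construction [11], applied to a path metric, is a one-round scheme of width $|\mathcal L|-1$. Algorithms that inspect weights or flows, or that assign gadgets by pixel position, lie outside the model.

### 1.2. Example: two overlapping clusters

Take three colors and join each by a unit edge to a cluster label $c$. This is a tree. Now add a second cluster label $c'$, also joined to all three colors. The resulting metric is that of $K_{2,3}$, for which (1) is still solvable in polynomial time [13].

Consider a pixel tied equally to three neighbors, one of each color. It is indifferent between $c$ and $c'$, and a weaker fourth tie decides between them. In a binary cut problem, however, the three strong ties always have a majority, so the fourth has no effect.

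We will show that long paths of pixels force every submodular gadget to behave like a collection of binary cut problems. Repeating the example in layers then defeats a scheme one round at a time.

### 1.3. Summary of results

**Theorem 1.1** *Let $d$ be the metric of a tree on $\mathcal L$ with positive edge lengths, and let $k$ be the largest number of labels on a path of the tree. Put*

$$\rho=\max\left\{\left\lceil\frac{\log_2|\mathcal L|}{b}\right\rceil,\ \left\lceil\log_{b+1}k\right\rceil\right\}.$$

*Every exact scheme of width $b$ uses at least $\rho$ rounds on some instance, and there is one that always uses at most $4\rho$. If the tree is a path, the optimal number of rounds is exactly $\lceil\log_{b+1}|\mathcal L|\rceil$.*

The first term of $\rho$ comes from simple counting. The second says that $b$ nodes per pixel, despite having $2^b$ states, can divide a path of labels into only $b+1$ parts. Thus on deep trees even polylogarithmic width saves only a factor $O(\log\log|\mathcal L|)$ in the recursion depth of [6]. On balanced binary trees, in contrast, three rounds of width $O(\log|\mathcal L|)$ suffice.

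Write $I(a,a')=\{x:d(a,x)+d(x,a')=d(a,a')\}$. A *median* of $a_1,a_2,a_3$ is a label in $I(a_1,a_2)\cap I(a_1,a_3)\cap I(a_2,a_3)$. In a *median metric* every triple has exactly one median. Trees and products of trees are examples.

**Theorem 1.2** *If $d$ is a median metric, there is an exact one-round scheme of width $|\mathcal L|-1$. Otherwise, suppose a scheme of width $b$ solves, within $r\ge1$ rounds, every instance with at most $n$ pixels and maximum degree at most 9. Then $r>n/(51b)$.*

The first statement is a form of Chepoi's result [5], and the second is our main contribution. Count $b$ nodes per pixel in each round. Then for a fixed metric, the total number of nodes that an exact scheme needs is either $O(n)$ or $\Omega(n^2)$.

## 2. Related Work

### 2.1. Exact algorithms

Picard and Ratliff [19] used cuts for rectilinear facility location, and Kolen [15] treated trees with one cut per edge. Logarithmic dependence on $|\mathcal L|$ was obtained for paths by Hochbaum [10] and for all trees in [6]. Gridchyn and Kolmogorov [8] extended the latter algorithm to convex data terms. Chepoi [5] solved the problem by cuts on median spaces.

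Problem (1) is also called minimum 0-extension. Hirai [9] proved it polynomial for orientable modular metrics, and Karzanov [13, 14] proved it NP-hard for all others. The tractable class is strictly larger than the median class, as $K_{2,3}$ shows. Theorem 1.2 therefore separates polynomial solvability from solvability by a few rounds of a scheme.

### 2.2. Limits of graph constructions

Kolmogorov and Zabih [16] and Živný, Cohen and Jeavons [22] studied which Boolean functions a single network can represent. The closest work to ours is that of Iwamasa [12], who allows several nodes per variable. He shows that certain bisubmodular and $k$-submodular functions have no representation under natural encodings. His networks may have infinite capacities anywhere, while ours have them only within a pixel.

These results concern one network that reproduces the values of a function. A scheme may use many networks adaptively and only has to find a minimizer. Round lower bounds are also known for submodular minimization itself [4]. There a round evaluates a function, whereas here it minimizes one.

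Our proof is an indistinguishability argument of the kind used in distributed computing [18]. Simulating a circuit with geometrically decreasing weights goes back at least to [7]. The metrics that arise in Lemma 3.2 are the classical valuation metrics on lattices [2], and Lemma 4.1 is standard metric graph theory [1]. The upper bound for trees combines the binary codes of Li and Panigrahi's isolating cuts [17] with heavy paths [20].

## 3. The Layered Construction

A *circuit* has input nodes and a sequence of gates. Each gate has a list of arguments, which are inputs or earlier gates, with repetitions allowed. The arguments have positive coefficients $\omega_1,\ldots,\omega_m$, and no sublist of the coefficients sums to exactly half their total.

Given input values in a metric space, we evaluate the gates in order. A gate whose arguments have values $y_1,\ldots,y_m$ takes a value $x$ minimizing $\sum_j\omega_j d(x,y_j)$. In the space $\{0,1\}$ this value is the weighted majority, and we speak of *Boolean evaluation*.

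A *layered circuit* is a sequence of $r$ circuits, called layers. Each layer has a nonempty family of *selections*, which are lists of its gates. The inputs of layer 1 hold fixed labels. For $t<r$, a selection of layer $t$ has one gate for each input of layer $t+1$, and the chosen selection feeds those inputs.

A layered circuit is *$b$-deceptive* if it has two properties.

- **(A)** For every choice of selections, evaluation in $\mathcal L$ has a unique minimizer at every gate. Moreover, two selected gates of layer $r$ get different labels.
- **(B)** For every layer and any $b$ Boolean assignments to its inputs, there is a selection on which each of the $b$ Boolean evaluations is constant.

### 3.1. Building the instance

We turn a layered circuit into a bipartite neighborhood system with *even* and *odd* pixels. Every edge is listed with its even end first.

- Every input and gate is an even pixel. Each input of layer 1 also has an even *source* pixel, which lies outside the layers.
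- Every input is adjacent to its own odd *port*. In layer 1 the port is also adjacent to the source. In later layers it is adjacent to every gate that feeds this input under some selection.
- Each argument of a gate is joined to the gate by its own *wire*, a path with $2b$ edges.
- Every even pixel in a layer, including those inside wires, has a pendant odd pixel called its *anchor*.

Ports, wires and anchors belong to the layer of the input or gate they serve. A source observes the label of its input. All other pixels observe one common label and have data weight zero.

Number the sources, inputs and gates in order of evaluation, and let $\eta>0$ be small. The node numbered $s$ determines the following weights.

- If it is a source, its data weight is $\eta^s$.
- If it is an input, the edges from its port to itself and to the node that feeds it have weight $\eta^s$. Other edges at the port have weight zero.
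- If it is a gate, each edge on a wire into it with coefficient $\omega$ has weight $\omega\eta^s$.

Anchor edges in layer $t$ have weight $M_t>0$. The selections and the numbers $M_t$ affect only the weights, so we can choose them while the scheme runs.

**Lemma 3.1** *Suppose (A) holds. For sufficiently small $\eta$, whatever the selections and anchor weights:*

*(a) Every minimizer of $E$ gives each gate its value under evaluation in $\mathcal L$.*

*(b) Fix Boolean values at the inputs of a layer. Boolean evaluation is the unique assignment to its gates that minimizes the total weight of wires with unequal ends.*

Here the weight of a wire means the common weight of its edges.

PROOF: For (a), minimize over anchors, ports and wire interiors. Anchors cost nothing. By the triangle inequality, a path whose edges all have weight $\lambda$ costs $\lambda$ times the distance between its ends. What remains has the form $\sum_s\eta^s\phi_s$. The term $\phi_s$ depends only on node $s$ and earlier nodes. When the earlier nodes have their evaluated values, $\phi_s$ is uniquely minimized by the evaluated value of node $s$.

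Compare the evaluation with another assignment, and let $s$ be the first node where they differ. Earlier terms agree, term $s$ increases by a positive constant times $\eta^s$, and later terms change by $O(\eta^{s+1})$. So the other assignment is worse when $\eta$ is small.

The same comparison proves (b). There are finitely many comparisons and none involves $M_t$, so one $\eta$ works for all of them. ■

Fix such an $\eta$.

### 3.2. What a wire can transmit

The key lemma says that, along a wire, any submodular gadget turns into a weighted Hamming distance.

**Lemma 3.2** *Let $Z$ be a nonempty sublattice of $\{0,1\}^b$. Let $G:Z\times Z\to\mathbb R_{\ge0}$ be symmetric and submodular, with $G(z,z)=0$ for all $z$. There are $w_1,\ldots,w_b\ge0$ such that for all $x,y\in Z$,*

$$\min_{\substack{z^0,\ldots,z^b\in Z\\ z^0=x,\ z^b=y}}\ \sum_{s=1}^bG(z^{s-1},z^s)=\sum_{j=1}^b w_j|x_j-y_j|.$$

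PROOF: Let $\delta(x,y)$ be the least cost of a walk of any length from $x$ to $y$. This is a pseudometric. By removing cycles and repeating states, we may restrict to walks with exactly $|Z|$ steps. So $\delta$ is a partial minimum of a submodular function, and is itself submodular.

For $x\le y\le z$, submodularity on the pairs $(x,z)$ and $(y,y)$ gives $\delta(x,z)\ge\delta(x,y)+\delta(y,z)$. The triangle inequality makes this an equality. Let $v(x)$ be the distance from the least element of $Z$ to $x$. Then $\delta(x,y)=v(y)-v(x)$ whenever $x\le y$.

For arbitrary $x,y$, submodularity on $(x,y)$ and $(y,y)$ gives

$$\delta(x,y)\ge\delta(x\wedge y,y)+\delta(x\vee y,y)=v(x\vee y)-v(x\wedge y).\tag{3}$$

Walking through $x\wedge y$ or through $x\vee y$ gives

$$\delta(x,y)\le v(x)+v(y)-2v(x\wedge y),\qquad \delta(x,y)\le2v(x\vee y)-v(x)-v(y).\tag{4}$$

The two upper bounds average to the lower bound. So all three are equalities, and $v(x)+v(y)=v(x\wedge y)+v(x\vee y)$.

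Take a maximal chain $e^0<\cdots<e^m$ in $Z$, and let $j_s$ be a coordinate that changes from $e^{s-1}$ to $e^s$. The identity just proved gives

$$v(x\wedge e^s)-v(x\wedge e^{s-1})=v\big((x\wedge e^s)\vee e^{s-1}\big)-v(e^{s-1}).$$

By maximality of the chain, $(x\wedge e^s)\vee e^{s-1}$ is $e^s$ if $x_{j_s}=1$, and is $e^{s-1}$ otherwise. Summing over $s$ gives $v(x)=\sum_jw_jx_j$, where $w_{j_s}=v(e^s)-v(e^{s-1})\ge0$ and all other $w_j$ are zero. Equality in (3) now yields $\delta(x,y)=\sum_jw_j|x_j-y_j|$.

It remains to show that $b$ steps suffice. For any $p\in Z$,

$$G(z\vee p,z'\vee p)+G(z\wedge p,z'\wedge p)\le G(z,z')+G(p,p)=G(z,z').$$

Since $G\ge0$, taking the join of a whole walk with $p$ cannot increase its cost, and neither can taking the meet.

Suppose $y$ covers $x$ in $Z$. Apply $z\mapsto(z\vee x)\wedge y$ to a cheapest walk from $x$ to $y$. The new walk stays in $\{x,y\}$ and contains a step from $x$ to $y$. Hence $G(x,y)=\delta(x,y)$.

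For general $x,y$, use covering steps to descend from $x$ to $x\wedge y$ and then ascend to $y$. By equality in (4), this costs $\delta(x,y)$. Every step changes a coordinate and no coordinate changes twice, so there are at most $b$ steps. Repeating a state pads the walk to length $b$. ■

### 3.3. One layer per round

**Theorem 3.3** *Fix a $b$-deceptive circuit with $r$ layers and a scheme of width $b$. There are selections and anchor weights such that two pixels have the same history after $r$ rounds, but have different labels in every minimizer of $E$.*

PROOF: If the scheme stops early, pad it with rounds that give every pixel the zero state. In round $t$ we will fix $M_t$ and the selection of layer $t$. We maintain three conditions after that round:

1. The histories do not depend on the choices still to be made.
2. The selected gates of layer $t$ and all even pixels in later layers share one history.
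3. All odd pixels in later layers share one history.

For $t=0$ there are no selected gates, and the conditions hold because all pixels in the layers have the same observation.

Consider round $t\ge1$. By condition 1, the functions chosen by the scheme are already determined. Let $h$ and $h'$ be the histories of the even and odd pixels in layers $t,\ldots,r$. All edges among these pixels use $g=g_{h,h'}$. Subtract a constant so that $\min g=0$, and define

$$Z=\{z\in Z_h:\ g(z,y)=0\text{ for some }y\in Z_{h'}\},\qquad G(z,z')=\min_{y\in Z_{h'}}\big(g(z,y)+g(z',y)\big).$$

The set $Z$ is a projection of the lattice of minimizers of $g$, so it is a sublattice. On $Z\times Z$ the function $G$ satisfies the hypotheses of Lemma 3.2. Let $w$ be given by that lemma.

Call coordinate $j$ *active* if $w_j>0$. Call two elements of $Z$ *equivalent* if they agree on all active coordinates. Each equivalence class is closed under $\wedge$, so it has a least element. Also, $G(z,z')=0$ implies that $z$ and $z'$ are equivalent.

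*Choosing $M_t$.* Let $F_t$ be the sum of the terms of (2) that involve only sources and layers $1,\ldots,t$. After minimizing over its anchor, an even pixel of layer $t$ in state $z$ pays $M_t\min_y g(z,y)$. This is zero on $Z$, and at least a positive constant times $M_t$ elsewhere. All other terms of $F_t$ are bounded independently of $M_t$. Choose $M_t$ so large that every minimizer of $F_t$ puts all even pixels of layer $t$ in $Z$. Let $\hat z$ be the least minimizer of $F_t$.

*The states of the gates.* Fix the sources, the earlier layers, and the ports and inputs of layer $t$ at their states in $\hat z$. Minimize $F_t$ over the anchors and wire interiors of layer $t$, keeping even pixels in $Z$. By Lemma 3.2, the remaining function of the gate states is a constant plus

$$\sum_{j=1}^b w_j\sum_{\text{wires }pq}\lambda_{pq}\,|(z_p)_j-(z_q)_j|,\tag{5}$$

where $\lambda_{pq}$ is the weight of the wire.

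By Lemma 3.1(b), each inner sum is uniquely minimized by Boolean evaluation of coordinate $j$. A weighted majority can be written using only $\wedge$ and $\vee$. Evaluating all coordinates therefore gives states in $Z$, and these minimize all the inner sums at once.

It follows that the minimizers of (5) are exactly the assignments in which every gate is equivalent to its evaluated state. Since $\hat z$ is least, it gives every gate the least element of that class.

*Choosing the selection.* Apply (B) to the $b$ coordinates of the input states, and fix the selection it provides. The selected gates have the same evaluated state. So they have a common state $\zeta$ in $\hat z$, and $\zeta$ is least in its class. Let $\xi$ be the least $y$ with $g(\zeta,y)=0$.

*The later layers.* Extend $\hat z$ by giving state $\zeta$ to all later even pixels and $\xi$ to all later odd pixels. We claim that this extension is the least minimizer of $F$, whatever the remaining choices are.

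Every term of $F-F_t$ is a non-negative multiple of $g$. All these terms vanish on the extension, because edges from unselected gates to the next layer have weight zero. So the extension minimizes $F$. Moreover, every minimizer of $F$ minimizes $F_t$ and makes all the other terms vanish. In particular, the least minimizer $z^*$ is at most the extension and agrees with $\hat z$ on the sources and on layers $1,\ldots,t$.

Every later pixel can be reached from a selected gate of layer $t$ along positive-weight edges of $F-F_t$. Under $z^*$, the function $g$ vanishes on these edges. Hence the even pixels along the way have states in $Z$, and consecutive ones satisfy $G=0$. So every later even pixel has a state equivalent to $\zeta$. That state is at least $\zeta$, and therefore equals $\zeta$. Every later odd pixel then has a state $y$ with $g(\zeta,y)=0$. Thus $y\ge\xi$, and therefore $y=\xi$. This proves the claim and restores all three conditions.

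After round $r$, the selected gates of layer $r$ share a history. By (A) and Lemma 3.1(a), two of them have different labels in every minimizer of $E$. ■

A scheme gives equal labels to equal histories, so it cannot solve this instance within $r$ rounds.

## 4. The Lower Bounds

We now construct deceptive circuits. Both constructions use a gate with three arguments and coefficients $1,1,1$. If the arguments have labels $a,a',a''$ with $a'\in I(a,a'')$, the unique value of this gate is $a'$. Indeed, $a'$ minimizes $d(\cdot,a)+d(\cdot,a'')$ and is the only minimizer of $d(\cdot,a')$.

### 4.1. Trees

PROOF OF THE LOWER BOUNDS IN THEOREM 1.1: For each label $a$, take two pixels joined by a unit-weight edge. The first observes $a$ with weight 1. The second observes a common label with weight 0. The second pixels have $|\mathcal L|$ different optimal labels, but after $r$ rounds they have at most $2^{br}$ histories. So an exact scheme needs $br\ge\log_2|\mathcal L|$, and in particular $r\ge1$.

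Now suppose $k>(b+1)^r$, and put $m_t=(b+1)^{r-t+1}$. Layer $t$ has inputs $p_0,\ldots,p_{m_t}$ and gates $q_0,\ldots,q_{m_t}$. Gate $q_i$ has arguments

$$q_{i-1},\quad p_i,\quad p_{m_t}$$

with unit coefficients, where $q_{-1}$ means $p_0$. The selections are the $b+1$ blocks

$$(q_{s\,m_{t+1}},\ldots,q_{(s+1)m_{t+1}}),\qquad s=0,\ldots,b.$$

The inputs of layer 1 hold $(b+1)^r+1$ consecutive labels on a path of the tree.

By induction, $q_i$ evaluates uniquely to the label of $p_i$. So every selection consists of consecutive labels on the path, and the last one has two different labels. This proves (A).

In a Boolean evaluation, once some $q_i$ agrees with $p_{m_t}$, all later gates agree with it too. So the sequence $q_0,\ldots,q_{m_t}$ changes value at most once. Each consecutive pair of gates lies in exactly one block. Hence, for any $b$ evaluations, one of the $b+1$ blocks contains no change. This proves (B).

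By Theorem 3.3, $r$ rounds do not suffice. An exact scheme therefore needs $(b+1)^r\ge k$. ■

### 4.2. Metrics that are not median

**Lemma 4.1** *A finite metric that is not median contains one of the following.*

*(i) Distinct labels $a_1,a_2,a_3$ with $I(a_i,a_j)\cap I(a_i,a_l)=\{a_i\}$ whenever $\{i,j,l\}=\{1,2,3\}$.*

*(ii) Labels $a_1,a_2,a_3$ with two distinct medians $c,c'$ such that every $a_i$ lies in $I(c,c')$.*

PROOF: Suppose some triple has no median, and take one with the least sum of pairwise distances. Its labels are distinct. If $x\ne a_1$ lay in $I(a_1,a_2)\cap I(a_1,a_3)$, then $(x,a_2,a_3)$ would have a smaller sum and hence a median. Since $I(x,a_j)\subseteq I(a_1,a_j)$ for $j=2,3$, this would also be a median of the original triple. By symmetry, (i) holds.

Otherwise every triple has a median, and some triple $(a_1,a_2,a_3)$ has two, $c$ and $c'$. Let $a_1'$ be a median of $(a_1,c,c')$. For $j=2,3$, the relations $a_1'\in I(a_1,c)$ and $c\in I(a_1,a_j)$ imply $c\in I(a_1',a_j)$. The same holds for $c'$. So $c,c'$ are medians of $(a_1',a_2,a_3)$, and $a_1'\in I(c,c')$. Replacing $a_2$ and then $a_3$ in the same way gives (ii). ■

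PROOF OF THE LOWER BOUND IN THEOREM 1.2: All layers will be identical. Each has one input and one gate for every label listed in Lemma 4.1. Its only selection is the list of all its gates. To prove (A) and (B), it suffices to show that each gate reproduces its label and that all gates agree in every Boolean evaluation.

*Case (i).* The gate for $a_i$ takes the three inputs, with coefficient $2-\varepsilon$ on $a_i$ and coefficient 1 on the others. It minimizes

$$[d(x,a_i)+d(x,a_j)]+[d(x,a_i)+d(x,a_l)]-\varepsilon\,d(x,a_i).$$

By (i), the sum of the two brackets is minimized only at $a_i$. For small $\varepsilon\in(0,1)$, the same is true of the whole expression. Any two coefficients together exceed the third, so in a Boolean evaluation all three gates compute the ordinary majority.

*Case (ii).* The gate for $c$ takes the inputs $a_1,a_2,a_3,c$ with coefficients $2,2,2,1$. By the triangle inequality, every median minimizes $\sum_i d(\cdot,a_i)$. So $c$ is the unique value of this gate. The gate for $c'$ is defined in the same way. The gate for $a_i$ takes these two gates and the input $a_i$, with unit coefficients. Its unique value is $a_i$, because $a_i\in I(c,c')$.

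In a Boolean evaluation, the gates for $c$ and $c'$ both equal the majority of the inputs $a_1,a_2,a_3$. Each remaining gate has these two among its three arguments, so it takes the same value.

In both cases the circuit is $b$-deceptive, for any number $r$ of layers. It remains to count pixels. A layer has at most 5 inputs, 5 ports, 5 gates, 10 anchors for the inputs and gates, and 17 wires. Each wire adds $2b-1$ interior pixels and $b-1$ anchors. Including the sources, the total is at most

$$5+r\big(25+17(3b-2)\big)\le51br.$$

The largest degree is at most 9. It occurs at the gates for $c$ and $c'$, which meet seven wires, an anchor and a port. If $51br\le n$, Theorem 3.3 gives an instance on which the scheme fails. ■

## 5. Matching Algorithms

### 5.1. Membership questions and median metrics

We first recall the cut decomposition behind [5, 15, 19]. For $X\subseteq\mathcal L$, let $S(X)$ be the least set of pixels minimizing

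$$f_X(S)=\sum_i\lambda_i\,|\mathbf 1_S(i)-\mathbf 1_X(o_i)|+\sum_{(i,j)\in\mathcal N}\lambda_{ij}\,|\mathbf 1_S(i)-\mathbf 1_S(j)|.$$

**Lemma 5.1** *If $X\subseteq Y$, then $S(X)\subseteq S(Y)$. If $X\cap Y=\emptyset$, then $S(X)\cap S(Y)=\emptyset$.*

PROOF: Let $X\subseteq Y$, $A=S(X)$ and $B=S(Y)$. The function $f_X$ is submodular, and $f_Y-f_X$ is non-increasing. Hence

$$f_X(A\cap B)+f_Y(A\cup B)\le f_X(A)+f_Y(B).$$

So $A\cap B$ minimizes $f_X$, which gives $A\subseteq B$.

If $X$ and $Y$ are disjoint, then $S(X)\subseteq S(\mathcal L\setminus Y)$. The complement of $S(Y)$ minimizes $f_{\mathcal L\setminus Y}$, so it contains $S(\mathcal L\setminus Y)$. ■

A set of labels is *convex* if it contains $I(a,a')$ for all its members $a,a'$. A *halfspace* is a nonempty convex set with nonempty convex complement. Fix a root label, and let $\mathcal H$ be the family of halfspaces that avoid it. We use the following standard facts about finite median metrics [1, 21]:

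- $|\mathcal H|\le|\mathcal L|-1$.
- $d(a,a')=\sum_{H\in\mathcal H}\gamma_H|\mathbf 1_H(a)-\mathbf 1_H(a')|$ for some positive numbers $\gamma_H$.
- Pairwise intersecting convex sets have a common point.

In a tree, $\mathcal H$ consists of the subtrees $T_v$ rooted at non-root labels $v$.

**Lemma 5.2** *For a median metric there is a minimizer $x^*$ of $E$ with $\{i:x_i^*\in H\}=S(H)$ for every $H\in\mathcal H$.*

PROOF: Fix a pixel $i$. For each $H\in\mathcal H$, choose $H$ if $i\in S(H)$, and its complement otherwise. Two chosen complements share the root. Every other pair of chosen sets intersects by Lemma 5.1. Let $x_i^*$ be a common point. We have $E(x)=\sum_H\gamma_Hf_H(\{i:x_i\in H\})$, and $x^*$ minimizes every summand. ■

Say that pixel $i$ *asks* $X$ if it requests the value of $\mathbf 1_{S(X)}(i)$. Suppose each pixel asks at most $b$ sets, chosen from its history. Suppose also that whenever $X$ is asked, every pixel either asks $X$ or can deduce its own answer from its history.

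Then one round of width $b$ answers all the questions. Give each pixel one bit per question, add up the functions $f_X$, and fix the known answers as constants. The sum has the form (2). Fixing variables at their values in a least minimizer does not change that minimizer.

In particular, every pixel can ask all of $\mathcal H$ in one round of width $|\mathcal L|-1$. The answers determine $x^*$, which completes the proof of Theorem 1.2.

### 5.2. The three-stage algorithm for trees

Root the tree, and join every internal label to a child with a largest subtree. This partitions the labels into *heavy paths*. Write $T_P$ for the subtree rooted at the top of heavy path $P$. Call $P'$ a *child* of $P$ if the parent of its top lies on $P$. The children of $P$ have disjoint subtrees, each of size at most $|T_P|/2$.

By Kraft's inequality, the children of $P$ can be given prefix-free binary words, where $P'$ gets a word of length

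$$\lceil\log_2(|T_P|/|T_{P'}|)\rceil\le2\log_2(|T_P|/|T_{P'}|).$$

Concatenating these words from the root gives every heavy path a code of length at most $2\log_2|\mathcal L|$. Give each label the code of its heavy path, padded with zeros to a common length. Let $X_j$ be the set of labels whose $j$-th bit is 1.

*Stage 1.* Every pixel asks all the sets $X_j$, taking $b$ in each round. It then lists the heavy paths whose codes are prefixes of its answer string. The list has the form $P_0,P_1,\ldots$, where $P_0$ contains the root and each later path is a child of the previous one.

*Stage 2.* Each pixel searches for the index of the listed path containing $x_i^*$. To test whether the index is at least $j$, it asks $T_{P_j}$.

*Stage 3.* Each pixel searches for the depth of $x_i^*$. To test whether the depth is at least $j$, it asks $T_v$, where $v$ is the label at depth $j$ on its heavy path.

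In Stages 2 and 3, all pixels descend in step through one fixed balanced $(b+1)$-ary tree of intervals on $\{0,\ldots,k-1\}$. Each tests the at most $b$ split points of its current interval. If a test refers to a path or label that does not exist, the pixel already knows the outcome and asks nothing.

**Theorem 5.3** *This is an exact scheme of width $b$. It uses at most $\lceil2\log_2|\mathcal L|/b\rceil+2\lceil\log_{b+1}k\rceil$ rounds.*

PROOF: Let $P$ be a heavy path not containing the root, and suppose $x_i^*\in T_P$. Then $i\in S(T_P)$. For each position $j$ in the code of $P$, the set $T_P$ is contained in $X_j$ if that bit is 1, and is disjoint from $X_j$ otherwise. By Lemma 5.1, the answers of $i$ begin with the code of $P$. So $P$ is on the list of $i$. In particular, $x_i^*$ lies on a listed path, and by Lemma 5.2 the tests mean what we claimed.

We must check that a pixel which does not ask a question knows its own answer. At any step, the intervals of two pixels are equal or disjoint.

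Suppose $T_P$ is asked in Stage 2, at split point $j$. A pixel whose list omits $P$ has answer 0. For a pixel whose list contains $P$, that path has index $j$. This pixel either has the same interval and asks the same question, or has an interval entirely on one side of $j$ and knows the answer.

Suppose $T_v$ is asked in Stage 3. The same interval argument applies to pixels on the heavy path of $v$. Every other heavy path is either contained in $T_v$ or disjoint from it, so all remaining pixels know their answers.

Stage 1 asks at most $2\log_2|\mathcal L|$ questions, and each search takes $\lceil\log_{b+1}k\rceil$ rounds. ■

The bound in Theorem 5.3 is at most $4\rho$. A path rooted at one end has a single heavy path, so it needs only Stage 3. This completes the proof of Theorem 1.1.

## 6. Conclusions

For uniform graph cut schemes, we have determined the tradeoff between width and rounds on every tree, within a factor of 4 in the number of rounds. We have also shown that the metrics solvable with bounded width in a bounded number of rounds are exactly the median metrics. Adding one label to a four-label tree can raise the number of cuts required from a constant to $\Omega(n)$.

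Our instances are sparse and bipartite, but they are not grids, and they use zero weights and weights of very different magnitudes. We do not know whether the same bounds hold on the 4-connected grid. The results also do not bound the running time of algorithms outside the model. For a fixed tractable metric that is not median, they show that an exact method using few cuts of bounded width needs some further ingredient, such as access to the weights or the flows.
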